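# How Far Is the Two-Graph Guided Lasso from a Subnetwork-to-Subnetwork Penalty?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-graph guided multi-task Lasso was designed to find associations between a subnetwork of features and a subnetwork of labels, yet its penalty never refers to such pairs. We compare it with the atomic norm whose atoms are exactly these pairs. For $J$ features, $K$ labels and arbitrary weighted signed graphs, the two norms differ by a factor $O(\log\min\{J,K\})$. A randomized polynomial-time algorithm finds a decomposition that meets this bound in expectation. For every positive choice of the tuning parameters, two suitably weighted paths attain this order. Adding a mixed-difference term does not improve the worst case, because the bilinear analogue of max-flow min-cut has a logarithmic gap on diamond graphs. Finally, for the original penalty the factor is at most $1+\tau$, where $\tau$ is the strength of fusion relative to sparsity. On suitable large graphs, no generalized Lasso or group Lasso penalty improves on this by more than a constant factor.

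## 1 Introduction

In eQTL mapping, related genetic variants often act together on related genes. Kim and Xing encoded relations among the genes by a graph-guided fusion penalty [2] and by a tree-guided group penalty [3]. Chen et al. [1] placed graphs on both variants and genes, with the stated aim of estimating *subnetwork-to-subnetwork* associations. In the coefficient matrix, such an association is a signed rectangle whose two sides are connected subnetworks.

The standard way to favor a prescribed family of patterns is to use them as the atoms of a norm [4]. Richard, Obozinski and Vert [5] studied norms with rectangular atoms in the absence of graphs. For a single graph, the fusion penalty is already the atomic norm of its subnetworks, as one sees by taking level sets [6]. With two graphs, however, the level sets are arbitrary subsets of a product graph and need not be rectangles.

This raises a question that, to our knowledge, has not been asked: *how much more does it cost to build a coefficient matrix out of subnetwork pairs than the two-graph penalty charges for it?* Equivalently, when the estimator reports an association, how strong must the evidence for the best subnetwork pair be?

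The closest results we know answer other questions. Haar expansions of functions of bounded variation [7] give a logarithmic upper bound in the special case of a square grid. Räcke [8] approximates the cuts of any graph by a distribution of trees, and Hajiaghayi [9] obtains the optimal logarithmic quality with one tree. Applied to a product graph, these constructions give clusters that need not be rectangles, and their bounds involve $\log(JK)$. Logarithmic obstructions to $\ell_1$ structure are known for transportation norms on diamond graphs [11, 12], which are different norms from ours.

We show that the worst-case answer is $\Theta(\log\min\{J,K\})$. The upper bound holds for all weights, signs and tuning parameters, and does not depend on the size of the larger graph. We then examine two ways of removing the loss. Penalizing mixed differences leaves the worst-case order unchanged. Replacing the penalty by an arbitrary sum of Euclidean norms of linear maps does not give a bounded factor either.

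Several tools are borrowed. The upper bound uses the random partitions of Fakcharoenphol, Rao and Talwar [10], whose relevance to cuts is Räcke's insight [8]. The path example is the classical one for triangular truncation [14]. The diamond example iterates the Clauser–Horne–Shimony–Holt (CHSH) inequality [15] against the Popescu–Rohrlich box [16]. The last example combines hypercontractivity [17] with the random-sign argument that separates the nuclear norm from $\ell_1$ (see [18]).

Section 2 defines the two norms and Section 3 gives the decomposition algorithm. Section 4 states the upper bounds and their consequences for the estimator. Section 5 presents the lower bounds, and Section 6 realizes one of them with correlation graphs computed from data. Section 7 concludes, and all proofs are in the appendix.

## 2 Model

Let $X$ be an $n\times J$ feature matrix and $Y$ an $n\times K$ label matrix. Write $\mathbf b^k$ for the $k$-th column of a $J\times K$ matrix $B$, and put $M=\min\{J,K\}$. The label graph $G_1$ has $K$ vertices and edge set $E_1$. The feature graph $G_2$ has $J$ vertices and edge set $E_2$. Each edge $e$ carries a weight $w_e>0$ and a sign $s_e\in\{\pm1\}$. For a vector $v$ on $G_i$, let

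$$t_i(v)=\sum_{e=\{m,l\}\in E_i}w_e\,|v_m-s_ev_l|.$$

Let $pen_1(B)$ be the sum of $t_1$ over the rows of $B$, and $pen_2(B)$ the sum of $t_2$ over its columns. We also introduce the mixed-difference term

$$pen_{12}(B)=\sum_{e=\{m,l\}\in E_1}w_e\,t_2(\mathbf b^m-s_e\mathbf b^l),$$

which is symmetric in the roles of the two graphs. For $\lambda>0$ and $\gamma_1,\gamma_2,\gamma_3\ge0$, set

$$\Omega(B)=\lambda\|B\|_1+\gamma_1pen_1(B)+\gamma_2pen_2(B)+\gamma_3pen_{12}(B),\tag{1}$$

and let $\hat B$ be any minimizer of $\|Y-XB\|_F^2+\Omega(B)$.

The estimator of [1] is the case $\gamma_3=0$. The extra term is a natural attempt to favor rectangles. On two unit-weight paths it is the Vitali variation [13], which charges a rectangle at most $4$ but charges a triangle in proportion to its side.

A *subnetwork* is a nonzero vector $v$ with entries in $\{0,\pm1\}$ whose support is connected by edges satisfying $v_m=s_ev_l$. A *block* is a matrix $uv^T$, where $u$ is a subnetwork of $G_2$ and $v$ is a subnetwork of $G_1$. The *block norm* is

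$$R(B)=\min\Big\{\sum_r|c_r|\,\Omega(A_r):\ B=\sum_rc_rA_r,\ \text{each }A_r\text{ a block}\Big\}.\tag{2}$$

It is the largest norm that gives every subnetwork pair the same price as $\Omega$ does. In particular $\Omega\le R$. Our object of study is the gap

$$\Gamma=\max_{B\ne0}R(B)/\Omega(B).$$

There is no gap on matrices of rank one.

**Lemma 2.1.** *For all $a\in\mathbb R^J$ and $v\in\mathbb R^K$, we have $R(av^T)=\Omega(av^T)$. An optimal decomposition is obtained from the connected pieces of the signed level sets of $a$ and $v$.*

## 3 Algorithm

We now decompose a given matrix $B$ into blocks. After transposing if necessary, assume $K\le J$. Define two seminorms on $\mathbb R^J$ by

$$p_0(a)=\lambda\|a\|_1+\gamma_2t_2(a),\qquad p_1(a)=\gamma_1\|a\|_1+\gamma_3t_2(a).$$

Then

$$\Omega(B)=\sum_kp_0(\mathbf b^k)+\sum_{e=\{m,l\}\in E_1}w_e\,p_1(\mathbf b^m-s_e\mathbf b^l),\tag{3}$$

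$$\Omega(av^T)=p_0(a)\|v\|_1+p_1(a)\,t_1(v).\tag{4}$$

The idea is to cluster the columns of $B$ together with their negatives, and to take differences of cluster means.

**Step 1.** Let $W=\{\pm1\}\times\{1,\dots,K\}$. For $x=(\epsilon,k)\in W$ put $\beta_x=\epsilon\mathbf b^k$, and let $\mathrm{dist}(x,y)=p_1(\beta_x-\beta_y)$. Choose integers $i_0\le i_1$ such that every positive distance lies in $(2^{i_0},2^{i_1}]$.

**Step 2.** Order $W$ uniformly at random. For $i_0\le i<i_1$, independently draw $r_i$ uniformly from $[2^{i-2},2^{i-1}]$. Assign each point to the first point in the order that lies within distance $r_i$ of it, and call the resulting partition $Q_i$.

**Step 3.** Let $P_{i_1}=\{W\}$. For $i_0\le i<i_1$, let $P_i$ be the common refinement of $Q_i,\dots,Q_{i_1-1}$. Let $P_{i_0-1}$ consist of the singletons.

**Step 4.** Each cluster $C\in P_i$ with $i<i_1$ has a parent $C^+\in P_{i+1}$. Put

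$$a_C=\frac1{|C|}\sum_{x\in C}\beta_x-\frac1{|C^+|}\sum_{x\in C^+}\beta_x,\qquad v_C(k)=\frac{\mathbf 1_C(+1,k)-\mathbf 1_C(-1,k)}2 .$$

The mean of $\beta$ over $W$ is zero, so $\beta_x=\sum_{C\ni x}a_C$. Hence

$$B=\sum_Ca_Cv_C^T.\tag{5}$$

Finally, split each term of (5) into blocks by Lemma 2.1.

The number of levels is logarithmic in the ratio of the largest to the smallest positive distance, so the procedure takes polynomial time.

## 4 Approximation Properties

Write $H_N=1+\frac12+\dots+\frac1N$ and $\alpha=32H_{2M}$. Let $\Delta_i$ be the largest weighted degree of $G_i$, and put

$$\tau=\min\{\gamma_1\Delta_1,\gamma_2\Delta_2\}/\lambda .$$

**Theorem 4.1.** *For all weighted signed graphs, all $\lambda>0$, all $\gamma_1,\gamma_2,\gamma_3\ge0$ and every $B$,*

$$\Omega(B)\le R(B)\le\alpha\,\Omega(B).$$

*The algorithm of Section 3 returns a block decomposition of expected cost at most $\alpha\Omega(B)$. If $\gamma_3=0$, then also $\Gamma\le1+\tau$.*

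By duality, conditions that involve all subsets of the product graph can be checked on subnetwork pairs, at a logarithmic cost. Let $\Omega^*$ be the dual norm of $\Omega$, and define the scan statistic

$$\mathrm{scan}(Z)=\max_{A\text{ a block}}|\langle Z,A\rangle|/\Omega(A).$$

**Corollary 4.2.** *In the setting of Theorem 4.1, the following hold.*

*(a) For every $Z$, $\ \mathrm{scan}(Z)\le\Omega^*(Z)\le\alpha\,\mathrm{scan}(Z)$.*

*(b) If $\mathrm{scan}(2X^TY)>1$, then $\hat B\ne0$. If $\hat B\ne0$, then $\mathrm{scan}(2X^TY)>1/\alpha$. In that case, every block decomposition of $\hat B$ with cost at most $\kappa\Omega(\hat B)$ contains a block $A$ with $|\langle2X^TY,A\rangle|\ge\Omega(A)/\kappa$.*

*(c) If $Y=XB+E$ and $\mathrm{scan}(2X^TE)\le1/\alpha$, then*

$$\|X(\hat B-B)\|_F^2\le\min_{B'}\big\{\|X(B'-B)\|_F^2+2\Omega(B')\big\}.$$

These statements are deterministic. They therefore remain valid when the graphs are computed from $X$ and $Y$, as they are in [1].

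## 5 Worst-Case Study

### 5.1 Graph Generation

We use three families of graphs, with all signs positive. In each example $G_1$ and $G_2$ are copies of the same graph, up to rescaling the weights and adding isolated vertices.

The first family consists of the *paths*.

The second consists of the *diamond graphs*. The graph $D_0$ is a single oriented edge. We obtain $D_{k+1}$ from $D_k$ by replacing every edge with two parallel oriented paths of length two. The graph $D_h$ has $(2\cdot4^h+4)/3$ vertices, and we give each of its $4^h$ edges the weight $2^{-h}$.

The third consists of the *noisy cubes*. For an integer $q\ge1$, let $d=q^4$, $\delta=q^{-2}$ and $\rho=(1-\delta)/(1+\delta)$. Let $x$ be uniform on $\{\pm1\}^d$, and obtain $x'$ by flipping each coordinate independently with probability $(1-\rho)/2$. Two distinct vertices $x,y$ are joined with weight $q\,\mathbb P(x'=y\mid x)$. Every weighted degree is at most $q$.

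### 5.2 Results

The logarithm in Theorem 4.1 is necessary, with or without the mixed term.

**Theorem 5.1.** *Fix $J,K\ge2$ and $\lambda,\gamma_1,\gamma_2>0$.*

*(a) If $\gamma_3=0$, two suitably weighted paths give $\Gamma\ge(H_M-1)/8$.*

*(b) If $\gamma_3>0$, two suitably weighted diamond graphs give $\Gamma\ge(\log_4M)/5$.*

*Thus, for every such tuning, the largest gap over all pairs of graphs is $\Theta(\log\min\{J,K\})$, with absolute constants.*

Part (b) can be read as a statement about flows. Write $\nabla_e$ for the difference across an edge $e$. On one unsigned graph, max-flow min-cut says that a demand $z$ with $|z(S)|\le\mathrm{cut}(S)$ for all $S$ can be written as $\sum_ef(e)\nabla_e$ with $|f(e)|\le w_e$.

The proof of (b) constructs a matrix $Z$ on $D_h\times D_h$ with

$$|Z(S\times T)|\le4\,\mathrm{cut}(S)\,\mathrm{cut}(T)\quad\text{for all }S,T.$$

It also constructs a matrix $B$ with $\langle Z,B\rangle=h+1$ and $pen_{12}(B)=1$. So every representation $Z=\sum f(e,e')\,\nabla_e\otimes\nabla_{e'}$ has $|f(e,e')|\ge(h+1)w_ew_{e'}$ for some pair of edges. The bilinear analogue of max-flow min-cut therefore fails by a logarithmic factor.

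One may still hope that a different penalty approximates $R$ better. Call $\Psi$ a *sum-of-norms penalty* if

$$\Psi(B)=\sum_r\|L_r(B)\|_2$$

for finitely many linear maps $L_r$. The maps are arbitrary and may depend on the graphs. This class contains (1), every generalized Lasso penalty, and the overlapping and tree-guided group penalties that are sums of group norms.

**Theorem 5.2.** *Let $q\ge1$ be an integer, and let both graphs be the noisy cube on $2^{q^4}$ vertices. Take $\lambda=\gamma_1=\gamma_2=1$ and $\gamma_3=0$, so that $\tau\le q$. If a sum-of-norms penalty satisfies $\Psi\le R\le D\Psi$, then $D\ge q/100$.*

The penalty of [1] achieves $D\le1+q$ by Theorem 4.1. In the worst case over graphs with $\tau\le q$, it is therefore within a constant factor of the best sum-of-norms approximation to $R$.

## 6 A Correlation-Graph Dataset

### 6.1 Data

In the data analysis of [1], two variables are joined when their absolute sample correlation is at least $0.4$, and that absolute correlation is the edge weight. We construct a dataset showing that the logarithmic loss occurs under this rule.

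Let $J=K=M\ge2$. Let $\Sigma$ be tridiagonal, with $1$ on the diagonal and $0.45$ next to it. Let $Z_{jk}=1/(j-k)$ for $j\ne k$, and $Z_{jj}=0$. With $c=0.1/\pi$, take centered data on $n=2M+1$ subjects such that

$$X^TX=Y^TY=\Sigma,\qquad X^TY=cZ.\tag{6}$$

### 6.2 Results

**Proposition 6.1.** *Data satisfying (6) exist. For their correlation graphs with cutoff $0.4$, there are $\lambda,\gamma_1,\gamma_2>0$ such that, with $\gamma_3=0$,*

$$\hat B\ne0\qquad\text{and}\qquad\mathrm{scan}(2X^TY)\le\frac{4\pi}{H_M-1}.$$

As $M$ grows, the estimator reports associations even though the score of every subnetwork pair is a vanishing fraction of its price. The threshold $1/\alpha$ in Corollary 4.2(b) thus has the right order.

## 7 Conclusions

The two-graph penalty agrees with the subnetwork-to-subnetwork norm up to a factor logarithmic in the size of the smaller graph. This order cannot be improved in the worst case, even with mixed differences. Any fitted matrix can be rewritten efficiently as a combination of subnetwork pairs at that expected cost. These are comparisons of norms, and they do not assert recovery of the true blocks.

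Two questions remain open. First, our bounds are sharp in $M$ and in $\tau$ separately, and we have not determined the joint dependence. Second, in terms of $M$, Theorem 5.2 gives only $(\log_2M)^{1/4}/100$ for arbitrary sum-of-norms penalties. We do not know whether some such penalty always achieves $o(\log M)$.

## Appendix: proofs

We use repeatedly the following consequence of (2):

$$\langle Z,B\rangle\le\mathrm{scan}(Z)\,R(B).\tag{7}$$

### Proof of Lemma 2.1

*Proof.* For $\theta>0$ and $z\in\mathbb R$, put $z^\theta=\mathrm{sign}(z)\mathbf 1\{|z|>\theta\}$. The map $z\mapsto z^\theta$ is odd and nondecreasing, and $z=\int_0^\infty z^\theta d\theta$. Hence $|z-sz'|=\int_0^\infty|z^\theta-s\,z'^\theta|\,d\theta$ for $s=\pm1$. Applying the map entrywise gives

$$v=\int v^\theta d\theta,\qquad\|v\|_1=\int\|v^\theta\|_1d\theta,\qquad t_1(v)=\int t_1(v^\theta)\,d\theta .$$

These integrals are finite sums.

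Split the support of $v^\theta$ into components, using only edges with $v^\theta_m=s_ev^\theta_l$. Each component gives a subnetwork. An edge between two different components contributes $2w_e$ to $t_1(v^\theta)$, and $w_e$ to $t_1$ of each of the two components. Any other edge meets at most one component and keeps its contribution.

Thus $v$ is a positive combination of subnetworks over which both $\|\cdot\|_1$ and $t_1$ are additive. The same holds for $a$ with $t_2$. By (4), $\Omega(av^T)$ is bilinear in $(\|a\|_1,t_2(a))$ and $(\|v\|_1,t_1(v))$. The product of the two decompositions therefore has cost exactly $\Omega(av^T)$. □

### Proof of Theorem 4.1

*Proof.* Assume $K\le J$ and put $N=2K$. By (4), the decomposition (5) has cost

$$\sum_Cp_0(a_C)\|v_C\|_1+\sum_Cp_1(a_C)\,t_1(v_C).$$

We compare these two sums with the two sums in (3).

*First sum.* Let $F$ be a cluster, and write $C(x)$ for the child of $F$ that contains $x$. For a child $C$ of $F$,

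$$|C|\,a_C=\Big(1-\frac{|C|}{|F|}\Big)\sum_{x\in C}\beta_x-\frac{|C|}{|F|}\sum_{x\in F\setminus C}\beta_x .$$

Apply the triangle inequality and sum over the children of $F$:

$$\sum_{C:\,C^+=F}|C|\,p_0(a_C)\le2\sum_{x\in F}p_0(\beta_x)\Big(1-\frac{|C(x)|}{|F|}\Big)\le2\sum_{x\in F}p_0(\beta_x)\log\frac{|F|}{|C(x)|}.$$

For each $x$, the logarithms telescope to $\log N$ along the chain of clusters containing $x$. Moreover $\|v_C\|_1\le|C|/2$ and $\sum_xp_0(\beta_x)=2\sum_kp_0(\mathbf b^k)$. Therefore

$$\sum_Cp_0(a_C)\|v_C\|_1\le2\log N\sum_kp_0(\mathbf b^k).\tag{8}$$

*Separation probabilities.* This paragraph is the argument of [10]. Fix $x,y\in W$. For $z\in W$, let $I_z$ be the half-open interval from the smaller to the larger of $\mathrm{dist}(z,x)$ and $\mathrm{dist}(z,y)$, with its left endpoint included. Its length is at most $\mathrm{dist}(x,y)$. List the points as $z_1,\dots,z_N$ in increasing order of left endpoints.

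Suppose $Q_i$ separates $x$ and $y$. Let $z_j$ be the first point in the random order that is within $r_i$ of at least one of them. It is within $r_i$ of only one, so $r_i\in I_{z_j}$. Each of $z_1,\dots,z_{j-1}$ is then also within $r_i$ of $x$ or $y$, so $z_j$ precedes them all in the random order. This last event has probability $1/j$ and is independent of $r_i$. Hence

$$\sum_i2^i\,\mathbb P(Q_i\text{ separates }x,y)\le\sum_j\frac1j\sum_i2^i\,\frac{|I_{z_j}\cap[2^{i-2},2^{i-1}]|}{2^{i-2}}\le4H_N\,\mathrm{dist}(x,y).$$

*Second sum.* For $i\ge i_0$, the clusters of $P_i$ have diameter at most $2^i$, so those of $P_{i_0}$ have diameter zero. The vector $a_C$ is a difference of two averages over points of $C^+$. Thus $p_1(a_C)\le2^{i+1}$ for $C\in P_i$, and $p_1(a_C)=0$ at level $i_0-1$.

At each level, at most two clusters contain exactly one of $x,y$. Also, $P_i$ separates $x$ and $y$ only if some $Q_{i'}$ with $i'\ge i$ does. It follows that

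$$\sum_Cp_1(a_C)|\mathbf 1_C(x)-\mathbf 1_C(y)|\le4\sum_{i\ge i_0}2^i\mathbf 1\{P_i\text{ separates }x,y\}\le8\sum_i2^i\mathbf 1\{Q_i\text{ separates }x,y\}.$$

The expectation of the right side is at most $32H_N\,\mathrm{dist}(x,y)$.

For an edge $e=\{m,l\}\in E_1$, we have

$$|v_C(m)-s_ev_C(l)|\le\frac12\sum_{\epsilon=\pm1}|\mathbf 1_C(\epsilon,m)-\mathbf 1_C(\epsilon s_e,l)|.$$

Both pairs of points on the right are at distance $p_1(\mathbf b^m-s_e\mathbf b^l)$. Consequently

$$\mathbb E\sum_Cp_1(a_C)\,t_1(v_C)\le32H_N\sum_{e=\{m,l\}\in E_1}w_e\,p_1(\mathbf b^m-s_e\mathbf b^l).\tag{9}$$

By (3), (8), (9) and Lemma 2.1, the expected cost of the block decomposition is at most $32H_N\Omega(B)$. Some outcome costs no more than the expectation, so $R(B)\le\alpha\Omega(B)$.

*The bound in $\tau$.* Let $\gamma_3=0$. Writing $B$ as the sum of its columns and applying Lemma 2.1 gives

$$R(B)\le(\lambda+\gamma_1\Delta_1)\|B\|_1+\gamma_2pen_2(B)\le(1+\gamma_1\Delta_1/\lambda)\,\Omega(B).$$

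Using rows instead gives the bound with $\gamma_2\Delta_2$. □

### Proof of Corollary 4.2

*Proof.* The first inequality in (a) is immediate. The second follows from (7) and Theorem 4.1.

For (b), zero is a minimizer exactly when $\Omega^*(2X^TY)\le1$. By strict convexity of the loss in $XB$, all minimizers have the same fit, and hence the same penalty. So zero is then the only minimizer, and the first two claims follow from (a).

Comparing the objective at $\hat B$ and at $0$ gives $\langle2X^TY,\hat B\rangle\ge\Omega(\hat B)$. If $\hat B\neq0$ and every block of the decomposition had $|\langle2X^TY,A\rangle|<\Omega(A)/\kappa$, summing over the blocks would contradict this inequality.

For (c), part (a) gives $\Omega^*(2X^TE)\le1$. Comparing the objective at $\hat B$ and at $B'$ yields

$$\|X(\hat B-B)\|_F^2-\|X(B'-B)\|_F^2\le\Omega(\hat B-B')+\Omega(B')-\Omega(\hat B)\le2\Omega(B').\qquad□$$

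### Proof of Theorem 5.1

*Proof.* Isolated vertices can be added by extending the matrices $B$ and $Z$ below by zero. It therefore suffices to use graphs with at most $M$ vertices.

*(a)* Take two paths on $M$ vertices, and give the edges of $G_i$ the weight $M\lambda/\gamma_i$. Then $\Omega=M\lambda\,\Omega_0$, where $\Omega_0$ is $\|\cdot\|_1/M$ plus the two unit-weight fusion penalties. Rescaling does not change $\Gamma$, so we work with $\Omega_0$.

The blocks are $\pm\mathbf 1_S\mathbf 1_T^T$ for intervals $S$ and $T$. Let $\partial S$ be the number of edges leaving $S$. Either $|S|=M$ or $\partial S\ge1$, and likewise for $T$. Hence

$$\Omega_0(\mathbf 1_S\mathbf 1_T^T)=|S|\Big(\frac{|T|}{2M}+\partial T\Big)+|T|\Big(\frac{|S|}{2M}+\partial S\Big)\ge\frac{|S|+|T|}2\ge\sqrt{|S||T|}.$$

Let $Z$ be the matrix of Section 6.1. Hilbert's inequality [19] states that $|u^TZv|\le\pi\|u\|_2\|v\|_2$ for all $u,v$. Thus, for $\Omega_0$, we have $\mathrm{scan}(Z)\le\pi$.

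For $B_{jk}=\mathbf 1\{j>k\}$,

$$\Omega_0(B)=\tfrac52(M-1),\qquad\langle Z,B\rangle=\sum_{i=1}^{M-1}\frac{M-i}i=M(H_M-1).\tag{10}$$

Now (7) gives $\Gamma\ge2(H_M-1)/(5\pi)\ge(H_M-1)/8$.

*(b)* Let $h=\lfloor\log_4M\rfloor$, so that $D_h$ has at most $M$ vertices. For $0\le k\le h$, call an edge of $D_k$ a *cell* of level $k$. A cell $c$ of level less than $h$ has four children $cia$, where $i\in\{0,1\}$ selects one of the two parallel paths and $a\in\{0,1\}$ selects an edge of that path. A cell of level $k$ is thus a word $(i_1,a_1,\dots,i_k,a_k)$.

For a vector $u$ on $D_h$, let $\nabla_cu$ be its value at the head of $c$ minus its value at the tail. Then

$$\nabla_cu=\nabla_{ci0}u+\nabla_{ci1}u\qquad(i=0,1).\tag{11}$$

Conversely, every function on cells with this additivity equals $\nabla u$ for some $u$ that depends linearly on it. Indeed, set $u=0$ at the tail of $D_0$ and assign the remaining values level by level.

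Call two cells of level $k$ *matched* if

$$a_r+a'_r\equiv i_ri'_r\pmod2\qquad\text{for all }r\le k.$$

There are $8^k$ matched pairs of level $k$.

*The matrix $B$.* For cells $c,c'$ of levels $k,k'$, put $g(c,c')=2^{-\max\{k,k'\}}$ if their ancestors at level $\min\{k,k'\}$ are matched, and $g(c,c')=0$ otherwise.

The function $g$ is additive in $c$ in the sense of (11). To see this, fix $i$ and suppose $g(c,c')\ne0$. If $k<k'$, exactly one value of $a$ preserves the matching, and the value of $g$ is unchanged. If $k\ge k'$, both children receive half the value. If $g(c,c')=0$, both children receive zero. By symmetry, $g$ is also additive in $c'$.

Integrating in each variable gives a matrix $B$ with $\nabla_c\nabla_{c'}B=g(c,c')$. It satisfies

$$pen_{12}(B)=4^{-h}\cdot8^h\cdot2^{-h}=1.$$

*The matrix $Z$.* Define $Z$ by

$$u^TZv=\sum_{k=0}^h4^{-k}\sum_{(c,c')\text{ matched, level }k}\nabla_cu\,\nabla_{c'}v .$$

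Then $\langle Z,B\rangle=\sum_{k=0}^h4^{-k}8^k2^{-k}=h+1$. We claim that

$$|u^TZv|\le4\,t_2(u)\,t_1(v)\qquad\text{for all }u,v.\tag{12}$$

Put $x_c=|\nabla_cu|$ at level $h$, and $x_c=\frac12\sum_{i,a}x_{cia}$ at lower levels. Define $y_c$ from $v$ in the same way. By induction and (11),

$$x_{ci0}+x_{ci1}\ge|\nabla_cu|\quad(i=0,1),\qquad x_c\ge|\nabla_cu|,$$

and similarly for $y$. At level $0$ we have $x=t_2(u)$ and $y=t_1(v)$. Let

$$U_k=4^{-k}\sum_{(c,c')\text{ matched, level }k}x_cy_{c'} .$$

The product $x_cy_{c'}$ is one quarter of the sum over all 16 pairs of children. Hence, for $k<h$,

$$U_k-U_{k+1}=4^{-k-1}\sum_{(c,c')\text{ matched, level }k}\ \ \sum_{a+a'\not\equiv ii'}x_{cia}\,y_{c'i'a'}.\tag{13}$$

The inner sum is at least $|\nabla_cu||\nabla_{c'}v|$; this is the CHSH inequality. To verify it, first decrease the variables until $x_{ci0}+x_{ci1}=|\nabla_cu|$ and $y_{c'i'0}+y_{c'i'1}=|\nabla_{c'}v|$ for all $i,i'$. By bilinearity, the minimum is attained when each $i$ puts all its mass on one value $a(i)$, and each $i'$ on one value $a'(i')$. The four congruences $a(i)+a'(i')\equiv ii'$ cannot all hold, since their sum reads $0\equiv1$. So at least one term equals $|\nabla_cu||\nabla_{c'}v|$.

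By (13), the level-$k$ part of $u^TZv$ has absolute value at most $4(U_k-U_{k+1})$ for $k<h$. The level-$h$ part has absolute value at most $U_h$. The total is at most $4U_0$, which proves (12).

*Conclusion.* Multiply all weights in both graphs by $\omega>0$. By (12), $\mathrm{scan}(Z)\le4/(\gamma_3\omega^2)$. Then (7) gives $R(B)\ge\gamma_3\omega^2(h+1)/4$, whereas $\Omega(B)=\gamma_3\omega^2+O(\omega)$ as $\omega\to\infty$. For large $\omega$, we obtain $\Gamma\ge(h+1)/5\ge(\log_4M)/5$. □

### Proof of Theorem 5.2

*Proof.* Here $M=2^d$, $d\delta^2=1$, and both graphs have the variation

$$t(u)=\tfrac12qM\,\mathbb E|u(x)-u(x')|.$$

For $I\subseteq\{1,\dots,d\}$, write $\chi_I(x)=\prod_{i\in I}x_i$ and $\hat f(I)=\mathbb Ef(x)\chi_I(x)$. We use Bonami's hypercontractive inequality [17] in the following form. If $S$ has density $\mu_S$ and $0\le\eta\le1$, then

$$\sum_I\eta^{|I|}\,\hat{\mathbf 1}_S(I)^2\le\mu_S^{2/(1+\eta)}.\tag{14}$$

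*Small blocks are expensive.* Taking $\eta=\rho$ in (14) gives $\mathbb P(x\in S,\,x'\in S)\le\mu_S^{1+\delta}$. Thus $t(\mathbf 1_S)\ge q|S|(1-\mu_S^\delta)$. For nonempty $S,T$, put $\ell=-\log(\mu_S\mu_T)$. Then

$$\frac{\Omega(\mathbf 1_S\mathbf 1_T^T)}{|S||T|}\ge1+q(2-\mu_S^\delta-\mu_T^\delta)\ge1+q(1-e^{-\delta\ell})\ge1+\tfrac12\min\{q,\ell/q\}.\tag{15}$$

*A matrix with a small scan statistic.* Let $Z(x,y)=\sin(\delta\langle x,y\rangle)$. This is the imaginary part of $\prod_j(\cos\delta+\mathrm i\,x_jy_j\sin\delta)$. Therefore

$$Z(x,y)=\sum_{|I|\text{ odd}}z_I\,\chi_I(x)\chi_I(y),\qquad|z_I|\le\delta^{|I|},$$

and

$$z_{\{j\}}=\cos^{d-1}\delta\,\sin\delta\ge\delta\cos^d\delta\ge\delta(1-d\delta^2/2)=\delta/2 .$$

Put $\eta=1/(1+\ell)$. If $\delta\le\eta$, then $|z_I|\le(\delta/\eta)\eta^{|I|}$ for every nonempty $I$. Cauchy–Schwarz and (14) give

$$|\mathbf 1_S^TZ\mathbf 1_T|\le M^2\frac\delta\eta(\mu_S\mu_T)^{1/(1+\eta)}\le|S||T|\,\frac\delta\eta\,e^{\eta\ell}\le|S||T|\,e\delta(1+\ell).$$

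If $\delta>\eta$, the final bound holds because $|Z|\le1$. In both cases,

$$\frac{|\mathbf 1_S^TZ\mathbf 1_T|}{|S||T|}\le\min\{1,e\delta(1+\ell)\}\le\frac eq\big(1+\min\{q,\ell/q\}\big).$$

Together with (15), this shows that $\mathrm{scan}(Z)\le2e/q$.

*Matrices with a large block norm.* For $\epsilon\in\{\pm1\}^d$ and a permutation $\sigma$, let

$$B_{\epsilon,\sigma}(x,y)=\delta\sum_j\epsilon_jx_jy_{\sigma(j)}.$$

For $B(x,y)=\delta\langle x,y\rangle$, we have $\langle Z,B\rangle=M^2\delta\sum_jz_{\{j\}}\ge M^2/2$. Signed permutations of the coordinates are automorphisms of the graph, so all the $B_{\epsilon,\sigma}$ have the same block norm as $B$. By (7),

$$R(B_{\epsilon,\sigma})\ge qM^2/(4e).\tag{16}$$

*Matrices with a small block norm.* For $a\in\{\pm1\}^d$, let $u_a(x)=\delta\langle a,x\rangle$. By Cauchy–Schwarz, $\|u_a\|_1\le M$ and $t(u_a)\le\frac12qM\sqrt{2(1-\rho)}\le M$. Lemma 2.1 gives

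$$R(u_au_{a'}^T)\le3M^2.\tag{17}$$

*Comparison.* Let $\epsilon,\sigma,a,a'$ be independent and uniform. For a linear functional $\phi$ on matrices, define the $d\times d$ matrix $\Phi$ by $\Phi_{jk}=\phi(\chi_{\{j\}}\chi_{\{k\}}^T)$. Then

$$\phi(B_{\epsilon,\sigma})=\delta\sum_j\epsilon_j\Phi_{j\sigma(j)},\qquad\phi(u_au_{a'}^T)=\delta^2a^T\Phi a'.$$

Both variables have second moment $\delta^4\|\Phi\|_F^2$.

Applying $\mathbb E\langle a,z\rangle^4\le3\|z\|_2^4$ to $a$, and then with Cauchy–Schwarz to $a'$, gives $\mathbb E(a^T\Phi a')^4\le9\|\Phi\|_F^4$. Hölder's inequality then gives $\mathbb E|a^T\Phi a'|\ge\|\Phi\|_F/3$. Hence

$$\mathbb E|\phi(B_{\epsilon,\sigma})|\le3\,\mathbb E|\phi(u_au_{a'}^T)|.$$

A Euclidean norm is a constant times the mean absolute inner product with a Gaussian vector. So the same inequality holds with $\Psi$ in place of $|\phi|$. Combining it with (16), (17) and $\Psi\le R\le D\Psi$ gives

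$$\frac{qM^2}{4e}\le D\,\mathbb E\Psi(B_{\epsilon,\sigma})\le3D\,\mathbb E\Psi(u_au_{a'}^T)\le9DM^2 .$$

Therefore $D\ge q/(36e)\ge q/100$. □

### Proof of Proposition 6.1

*Proof.* The eigenvalues of $\Sigma$ exceed $0.1$, and Hilbert's inequality gives $\|cZ\|_{\rm op}\le0.1$. Hence

$$\begin{pmatrix}\Sigma&cZ\\cZ^T&\Sigma\end{pmatrix}$$

is positive definite. It is therefore the Gram matrix of $2M$ vectors in the mean-zero hyperplane of $\mathbb R^{2M+1}$. Take these vectors as the columns of $X$ and $Y$.

Both correlation graphs are paths with edge weight $0.45$. Put $\kappa=c(H_M-1)/2$, $\lambda=\kappa/M$ and $\gamma_1=\gamma_2=\kappa/0.45$. Then $\Omega=\kappa\Omega_0$, with $\Omega_0$ as in the proof of Theorem 5.1(a). That proof gives

$$\mathrm{scan}(2X^TY)\le\frac{2c\pi}\kappa=\frac{4\pi}{H_M-1}.$$

On the other hand, (10) gives $\Omega^*(2X^TY)\ge4c(H_M-1)/(5\kappa)=8/5>1$. So zero is not a minimizer, and $\hat B\ne0$. □
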